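# A short proof of a corrected convergence theorem for the multiple testing estimator of sparse correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of the working paper of Bailey, Pesaran and Smith (2015) asserts that their multiple testing (MT) estimator of a sparse $N\times N$ correlation matrix has expected spectral norm error $O(m_N/\sqrt T)$. Here $T$ is the sample size and $m_N$ is the largest number of non-zero entries in a row. We show that this is false for Gaussian data, whatever the threshold, and give a short proof of a corrected theorem. We keep their assumptions, including $N^2=O(T)$ and an Edgeworth expansion, which we take to be uniform with remainder $O(T^{-3/2})$. If the test sizes fall at a sufficiently fast polynomial rate in $N$, the error is $O(m_N\sqrt{\ln(2+s_N)/T})$, where $s_N$ counts the non-zero off-diagonal entries. The logarithm is of the best possible order. The same argument proves their Frobenius norm theorem except in its boundary case, where it too is false.

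**JEL Classifications:** C13, C58

**Keywords:** Sparse correlation matrices, Multiple testing, Thresholding, Spectral norm

## 1 Introduction

A common way to estimate a large sparse correlation matrix $\mathbf R$ is to discard the small sample correlations. The theory of such thresholding begins with Bickel and Levina (2008) and El Karoui (2008), and the usual spectral norm rate is $m_N\sqrt{\ln(N)/T}$. Cai and Liu (2011) obtain it with entry-dependent thresholds. Cai and Zhou (2012) show that it is minimax for sparse covariance matrices when $N$ is much larger than $T$.

Bailey, Pesaran and Smith (2015, BPS) take the threshold to be the critical value of a multiple test. Their Theorem 1 states that the logarithm then disappears. The minimax bound does not directly contradict this, since BPS let $N/\sqrt T\to0$ and keep the non-zero correlations away from zero.

**That theorem cannot be proved at its stated strength, because it is false.** Its proof bounds the expected error of each row, whereas the spectral norm argument needs the expected error of the worst row. Independent pairs of correlated Gaussian variables show that the two have different orders.

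This paper proves a corrected theorem by a short argument. We give one bound that covers every threshold BPS allow. For sufficiently large thresholds it yields the rate $m_N\sqrt{\ln(2+s_N)/T}$. This is the BPS rate when $s_N$ is bounded, and the logarithm cannot be reduced otherwise. The proof needs only an elementary second moment bound and one tail estimate. It uses none of the lemmas of BPS, no expansion of the mean or variance of a sample correlation, and no truncated normal moments.

The ingredients have precedents. The shortest earlier argument we know is that of Wainwright (2019, Theorem 6.23), which follows Bickel and Levina in dominating the error entrywise by the sparsity pattern. It gives a bound in probability, and requires the threshold to exceed every sampling error. Bounds in expectation appear in Cai and Zhou (2012) and Cai and Liu (2011, Proposition 1). They cover approximate sparsity and $N>T$, but assume sub-Gaussian tails and a large threshold constant. We keep the entrywise domination and, like Cai and Zhou, treat exceptional entries separately. To do so we use the inequality $|e|\le\ell+(|e|-\ell)_+$, a standard device for expected maxima (Lai and Robbins (1976)). This handles false positives, large errors and the passage to expectations in one step.

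A revision of BPS was published as Bailey et al. (2019). We have not consulted its full text, but recall that its assumptions differ and that its spectral rate includes the critical value as a factor. We therefore claim no priority for restoring a logarithm, and our counterexamples concern the 2015 statements only.

Section 2 gives the assumptions and the corrected results, Section 3 the counterexamples, and Section 4 concludes. The theorems are proved in the Appendix, and three short lemmas in Supplementary Appendix A.

**Notation:** The spectral, Frobenius and maximum absolute row sum norms are $\|\cdot\|_{spec}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For symmetric matrices the first is at most each of the other two. We write $\|\xi\|_2=(E\xi^2)^{1/2}$ and $a_+=\max(a,0)$. A bar denotes an average over $t$, and $\Phi$ and $\phi$ are the standard normal distribution and density functions. Constants $C$ may change between occurrences but do not depend on $i,j,N,T$. Limits are taken as $N,T\to\infty$ jointly, and bounds are asserted for $N$ and $T$ large enough.

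## 2 The multiple testing (MT) estimator

Let $\mathbf x_t=(x_{1t},\dots,x_{Nt})'$, $t=1,\dots,T$, be independent and identically distributed (IID), with means $\mu_i$, covariance matrix $\mathbf\Sigma=(\sigma_{ij})$ and correlation matrix $\mathbf R=(\rho_{ij})$. Put $y_{it}=(x_{it}-\mu_i)/\sqrt{\sigma_{ii}}$. Divide the ordered pairs $i\ne j$ into
$$\mathcal S=\{(i,j):\rho_{ij}\ne0\},\qquad \mathcal N=\{(i,j):\rho_{ij}=0\},$$
and let $s_N=|\mathcal S|$. The following assumptions are those of BPS.

**Assumption 1** *We have $\lambda_{\min}(\mathbf\Sigma)\ge\varepsilon_0>0$, and $m_N=\max_i\sum_jI(\rho_{ij}\ne0)$ is bounded.*

**Assumption 2** *The quantities $|\mu_i|$, $\sigma_{ii}$ and $Ey_{it}^4$ are at most $K$, and $0<\rho_{\min}<|\rho_{ij}|<\rho_{\max}<1$ on $\mathcal S$.*

Let $\hat\rho_{ij}$ be the sample correlation, taken as zero if a sample variance vanishes, and let $e_{ij}=\hat\rho_{ij}-\rho_{ij}$. Fix $p\in(0,1)$ and an increasing function $f(N)>p$. The MT estimator $\widetilde{\mathbf R}$ has unit diagonal and off-diagonal entries
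$$\tilde\rho_{ij}=\hat\rho_{ij}I(|\hat\rho_{ij}|>\tau),\qquad \tau=\frac{c_p(N)}{\sqrt T},\qquad c_p(N)=\Phi^{-1}\Big(1-\frac p{2f(N)}\Big).$$
Our growth conditions are
$$\ln f(N)/T\to0,\qquad N^2=O(T).\tag{1}$$
The second is slightly weaker than the condition $N/\sqrt T\to0$ of BPS. Finally, define
$$\alpha_N=\max_{\mathcal N}\Pr(|\hat\rho_{ij}|>\tau),\qquad \kappa_{\max}=\sup_N\max_{\mathcal N}E(y_{it}^2y_{jt}^2),\qquad \delta=\liminf_{N\to\infty}\frac{\ln f(N)}{\ln N}.$$
Thus $\alpha_N$ is the largest actual size of the individual tests. For Gaussian data $\kappa_{\max}=1$.

### 2.1 Theoretical properties of the MT estimator

All that we need about the moments of $\hat\rho_{ij}$ is in the next proposition. Part (ii) serves only to identify the constant $\kappa_{\max}$.

**Proposition 1** *Under Assumption 2:*

*(i) $Ee_{ij}^2\le C/T$ for all $i\ne j$;*

*(ii) for each $v>\kappa_{\max}$ and all large $T$, $Ee_{ij}^2\le v/T$ throughout $\mathcal N$.*

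**Proof of Proposition 1.** Let $\hat\sigma_{ij}=\overline{y_iy_j}-\bar y_i\bar y_j$. Since $E\bar y_i^4\le(K+3)/T^2$, we have, including when $i=j$,
$$\|\hat\sigma_{ij}-\rho_{ij}\|_2\le\sqrt{E(y_{it}^2y_{jt}^2)/T}+C/T.\tag{2}$$
Now $|\hat\rho_{ij}|\le1$, and a geometric mean lies between its two arguments. Hence
$$|\hat\rho_{ij}-\hat\sigma_{ij}|=|\hat\rho_{ij}|\,\big|1-\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}\big|\le|\hat\sigma_{ii}-1|+|\hat\sigma_{jj}-1|,$$
and (i) follows from (2).

For (ii), fix $\eta\in(0,1/2)$. We have $E\exp(-ay_{it}^2)\le\exp(-a+Ka^2/2)$ for $a>0$. Markov's inequality with $a=\eta/K$ gives
$$\Pr(\hat\sigma_{ii}<1-2\eta)\le\Pr(\overline{y_i^2}<1-\eta)+\Pr(\bar y_i^2>\eta)\le\exp\Big(-\frac{T\eta^2}{2K}\Big)+\frac{K+3}{\eta^2T^2}.$$
This is $o(1/T)$. Using $|\hat\rho_{ij}|\le1$ on these exceptional events and (2) elsewhere, we get $TE\hat\rho_{ij}^2\le(1-2\eta)^{-2}\kappa_{\max}+o(1)$ uniformly on $\mathcal N$. Take $\eta$ small. ■

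**Assumption 3** *For $i\ne j$, the variable $z_{ij}=(\hat\rho_{ij}-E\hat\rho_{ij})/\sqrt{Var(\hat\rho_{ij})}$ satisfies*
$$\sup_a\Big|\Pr(z_{ij}\le a)-\Phi(a)-\phi(a)\big[T^{-1/2}G_{1,ij}(a)+T^{-1}G_{2,ij}(a)\big]\Big|\le KT^{-3/2},$$
*where the polynomials $G_{1,ij}$ and $G_{2,ij}$ have degrees and coefficients bounded by $K$ in absolute value.*

**Remark 1** *BPS display these same terms, indicate the rest of the series by dots, and use the expansion uniformly in $(i,j)$. We have made the uniformity explicit and given the remainder the order of the first omitted term. The counterexamples do not depend on this reading, since they admit uniform expansions of every order.*

Theorem 1 of BPS claims that Assumptions 1–3, $\ln f(N)/T\to0$ and $N/\sqrt T\to0$ imply
$$E\|\widetilde{\mathbf R}-\mathbf R\|_{spec}=O(m_N/\sqrt T).\tag{3}$$
Our main result replaces this claim.

**Theorem 1** *(Convergence under the spectral norm) Under Assumptions 1–3 and (1),*
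$$E\|\widetilde{\mathbf R}-\mathbf R\|_{spec}\le\frac C{\sqrt T}\Big[m_N\sqrt{\ln(2+s_N)}+N\sqrt{\alpha_N\ln N}\Big].\tag{4}$$
*If $\delta>2\kappa_{\max}$, the second term in brackets tends to zero, so that*
$$E\|\widetilde{\mathbf R}-\mathbf R\|_{spec}=O\Big(m_N\sqrt{\ln(2+s_N)/T}\Big).\tag{5}$$

**Proof.** See Appendix. ■

In particular, (3) holds when $\delta>2\kappa_{\max}$ and $s_N$ is bounded. For the Frobenius norm, and for individual rows, no logarithm is needed whatever the size of $s_N$.

**Theorem 2** *(Convergence under the Frobenius norm and row by row) Under Assumptions 1–3 and (1), if $\delta>\kappa_{\max}$ then*
$$E\|\widetilde{\mathbf R}-\mathbf R\|_F=O\Big(\sqrt{\frac{m_NN}T}\Big),\qquad \max_iE\sum_j|\tilde\rho_{ij}-\rho_{ij}|=O\Big(\frac{m_N}{\sqrt T}\Big).$$

**Proof.** See Appendix. ■

**Remark 2** *The first bound is Theorem 2 of BPS without the case $\delta=\kappa_{\max}$, in which it can fail (Section 3.2). The second is the bound at which their proof of (3) is actually aimed.*

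**Remark 3** *Suppose the expansion in Assumption 3 is continued, with the same uniformity, to a remainder $O(T^{-b})$. The same proofs then give Theorems 1 and 2 for $N^2=O(T^{b-1/2})$. Expansions of every order therefore allow $N$ to be any power of $T$.*

Let TPR and FPR be the proportions of pairs with $\tilde\rho_{ij}\ne0$ in $\mathcal S$ and in $\mathcal N$, respectively. Set $TPR=1$ if $\mathcal S$ is empty.

**Theorem 3** *(Support recovery) Under Assumptions 1–2, if $\ln f(N)/T\to0$ then*
$$E(1-TPR)\le C/T,\qquad E(FPR)\le C/c_p^2(N).$$
*If Assumption 3 and (1) also hold and $\delta>2\kappa_{\max}$, then $\Pr(TPR=1,\ FPR=0)\to1$.*

**Proof.** See Appendix. ■

The last result is a supplement and is not used above. It shows that extra moments halve the exponent needed for the usual spectral rate.

**Theorem 4** *(Lower thresholds) Suppose that Assumptions 1–3 and (1) hold, and that $\sup_{N,i}E|y_{it}|^r<\infty$ for every $r>0$. If $\delta>\kappa_{\max}$, then*
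$$E\|\widetilde{\mathbf R}-\mathbf R\|_{spec}=O\Big(m_N\sqrt{\ln(N)/T}\Big).$$

**Proof.** See Appendix. ■

**Remark 4** *Under its moment condition, Theorem 4 covers the Bonferroni choice $f(N)=N(N-1)/2$ whenever $\kappa_{\max}<2$. For Gaussian data it allows thresholds $a\sqrt{\ln(N)/T}$ with $a>\sqrt2$. Cai and Liu (2011, Theorem 1), who treat a wider class of matrices, use $a\ge2$. Lower thresholds are also studied by Deshpande and Montanari (2016), for soft thresholding in a spiked model.*

## 3 Gaussian counterexamples

In this section $\mathbf x_t\sim IIDN(\mathbf0,\mathbf R)$ and $N/\sqrt T\to0$. There are two designs.

*Design A:* $\mathbf R$ is block diagonal, with $k_N$ blocks $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$ followed by an identity block, where $k_N\le N/2$ and $k_N\to\infty$. Here $m_N=2$ and $s_N=2k_N$.

*Design B:* $\mathbf R=\mathbf I_N$.

Both plainly satisfy Assumptions 1 and 2. For Assumption 3 we use two classical results, which are needed only in this section.

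First, a smooth function of the mean of IID vectors has a uniform Edgeworth expansion of every order, provided that the vectors have all moments and satisfy Cramér's condition, and the asymptotic variance is positive (Bhattacharya and Ghosh (1978, Theorem 2)). This applies to $(y_{it},y_{jt},y_{it}^2,y_{jt}^2,y_{it}y_{jt})$ for a non-singular Gaussian pair, and hence to $\sqrt Te_{ij}/(1-\rho_{ij}^2)$. In particular,
$$\sup_a\big|\Pr\big(\sqrt Te_{ij}\le(1-\rho_{ij}^2)a\big)-\Phi(a)\big|\le C/\sqrt T.\tag{6}$$

Second, the mean and variance of a Gaussian sample correlation have asymptotic expansions in powers of $1/T$, with leading terms $\rho_{ij}$ and $(1-\rho_{ij}^2)^2/T$ (Hotelling (1953)). Substituting these and applying Taylor's formula gives the expansion for $z_{ij}$. Uniformity in $(i,j)$ is automatic, since only two bivariate laws occur.

### 3.1 The logarithm is necessary

**Proposition 2** *In design A, for every choice of threshold,*
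$$\Pr\Big(\|\widetilde{\mathbf R}-\mathbf R\|_{spec}\ge\tfrac34\sqrt{\ln(k_N)/T}\Big)\to1.$$

**Proof of Proposition 2.** Write $k=k_N$ and $u=\frac34\sqrt{\ln(k)/T}$, so that eventually $u<1/2$. Within a block, $\tilde\rho_{ij}-\rho_{ij}$ equals either $e_{ij}$ or $-1/2$. The spectral norm dominates every entry, so it suffices that $e_{ij}>u$ in some block. These $k$ events are independent, and by (6) their common probability $\pi$ satisfies
$$k\pi\ge k\big[1-\Phi(\sqrt{\ln k})\big]-Ck/\sqrt T=k^{1/2-o(1)}-o(1)\to\infty.$$
Hence $(1-\pi)^k\to0$. ■

Thus (3) is false, even as a bound in probability, and the order in (5) is attained.

### 3.2 A condition on $f(N)$ is necessary

**Proposition 3** *In design B let $f(N)=(N-1)^\delta$ with $0<\delta\le1$. There is $c_0>0$ such that, with probability tending to one,*
$$\|\widetilde{\mathbf R}-\mathbf R\|_{spec}\ge N^{-1/2}\|\widetilde{\mathbf R}-\mathbf R\|_F\ge c_0\sqrt{N^{1-\delta}\ln(N)/T}.$$

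**Proof of Proposition 3.** The centred and normalised data series are independent uniform points on a sphere, and the $\hat\rho_{ij}$ are their inner products. Given the $i$th point, $\hat\rho_{ij}$ and $\hat\rho_{il}$ are independent for $j\ne l$, with a law that does not depend on that point. So the $\hat\rho_{ij}$, $i<j$, are pairwise independent.

By (6), each test rejects with probability $p/f(N)+O(T^{-1/2})\sim pN^{-\delta}$. The number of rejections therefore has mean asymptotic to $pN^{2-\delta}/2$, and variance at most its mean. By Chebyshev's inequality it exceeds $pN^{2-\delta}/4$ with probability tending to one. Each rejection adds at least $\tau^2$ to the squared Frobenius norm, and $\tau^2\sim2\delta\ln(N)/T$ by Lemma 2. The first inequality in the statement holds for every $N\times N$ matrix. ■

For $\delta<1=\kappa_{\max}$, this shows that the exponent in Theorem 4 cannot be lowered. For $f(N)=N-1$, it refutes the boundary case of Theorem 2 of BPS. It also gives $\Pr(FPR=0)\to0$ for that choice. Their support recovery theorem must therefore be read as convergence of TPR and FPR in probability. That is what their proof addresses, and it follows from Theorem 3 when $c_p(N)\to\infty$.

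## 4 Concluding Remarks

The spectral rate $m_N/\sqrt T$ fails under the assumptions of BPS. Under Assumptions 1–3 and (1), with $\delta>2\kappa_{\max}$, the necessary correction is a factor $\sqrt{\ln(2+s_N)}$. The Frobenius and row-wise rates need no correction when $\delta>\kappa_{\max}$.

Two questions are not settled here. One is the exact spectral rate at $\delta=\kappa_{\max}$. The other is whether Theorem 4 needs its extra moments when $\kappa_{\max}<\delta\le2\kappa_{\max}$. The general bound (4) holds in both cases, but we do not claim that it is sharp there.

## Appendix: Mathematical proofs of the theorems

Write $\mathbf\Delta=\widetilde{\mathbf R}-\mathbf R=\mathbf\Delta^{\mathcal S}+\mathbf\Delta^{\mathcal N}$, where the two symmetric matrices contain the entries in $\mathcal S$ and in $\mathcal N$. Let $V$ be the number of false positives, that is, pairs in $\mathcal N$ with $|\hat\rho_{ij}|>\tau$. Then $EV\le N^2\alpha_N$.

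**Proof of Theorem 1.** Since $c_p^2(N)\le2\ln[f(N)/p]$, eventually $\tau\le\rho_{\min}/2$. If an entry in $\mathcal S$ is set to zero, then
$$|e_{ij}|\ge|\rho_{ij}|-\tau\ge|\rho_{ij}|/2.\tag{7}$$
Hence $|\Delta_{ij}|\le2|e_{ij}|$ throughout $\mathcal S$. On $\mathcal N$, $\Delta_{ij}$ equals $e_{ij}$ at the $V$ false positives and is zero elsewhere.

By Lemma 1, $\Pr(|e_{ij}|>u)\le C\exp(-Tu^2/C_0)+CT^{-3/2}$. For $A=\mathcal S$ or $\mathcal N$, define a level and the total excess over it:
$$\ell_A=\sqrt{C_0\ln(2+|A|)/T},\qquad X_A=\sum_{(i,j)\in A}(|e_{ij}|-\ell_A)_+.$$
Integrate the tail bound over $u\ge\ell_A$. Since $|e_{ij}|\le2$ and $|A|\le N^2=O(T)$,
$$EX_A\le C|A|\big[T^{-1/2}\exp(-T\ell_A^2/C_0)+T^{-3/2}\big]\le C/\sqrt T.\tag{8}$$
The inequality $|e_{ij}|\le\ell_A+(|e_{ij}|-\ell_A)_+$ now gives
$$\|\mathbf\Delta^{\mathcal S}\|_{spec}\le\|\mathbf\Delta^{\mathcal S}\|_\infty\le2m_N\ell_{\mathcal S}+2X_{\mathcal S},\tag{9}$$
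$$\|\mathbf\Delta^{\mathcal N}\|_{spec}\le\|\mathbf\Delta^{\mathcal N}\|_F\le\ell_{\mathcal N}\sqrt V+X_{\mathcal N}.\tag{10}$$
Add these and take expectations, using (8) and $E\sqrt V\le N\sqrt{\alpha_N}$. This proves (4). If $\delta>2\kappa_{\max}$, then $N^2\alpha_N\ln N\to0$ by Lemma 2, which proves (5). ■

**Proof of Theorem 2.** By Lemma 2, $N\alpha_N\ln N\to0$. Proposition 1(i) gives
$$E\|\mathbf\Delta^{\mathcal S}\|_F^2\le4\sum_{\mathcal S}Ee_{ij}^2\le Cm_NN/T,$$
while (8) and (10) give $E\|\mathbf\Delta^{\mathcal N}\|_F=o(\sqrt{N/T})$. This proves the first bound. In the same way, for every $i$,
$$E\sum_j|\Delta_{ij}|\le Cm_N/\sqrt T+\ell_{\mathcal N}N\alpha_N+EX_{\mathcal N}\le Cm_N/\sqrt T.\qquad■$$

**Proof of Theorem 3.** Apply Chebyshev's inequality with Proposition 1(i). By (7), a pair in $\mathcal S$ is missed with probability at most $4Ee_{ij}^2/\rho_{\min}^2\le C/T$. A pair in $\mathcal N$ is retained with probability at most $Ee_{ij}^2/\tau^2\le C/c_p^2(N)$. Averaging over pairs gives the two bounds. Under the further conditions, the probability of any mistake is at most $Cm_NN/T+N^2\alpha_N$, which tends to zero by (1) and Lemma 2. ■

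**Proof of Theorem 4.** Let $D$ be the largest number of false positives in a row. Then $\|\mathbf\Delta^{\mathcal N}\|_\infty\le\ell_{\mathcal N}D+X_{\mathcal N}$. By (8) and (9), it suffices to prove $ED=O(m_N)$.

Fix $\kappa_{\max}<v<\gamma<\delta$ and an integer $k$ with $k(\gamma/v-1)\ge3$. Put
$$\eta=(v-\kappa_{\max})/k,\qquad u=\sqrt{2\gamma\ln(N)/T}.$$
By Lemma 3, outside an event of probability $O(1/N)$ we have $|\bar y_i|\le T^{-1/3}$ and $\overline{y_i^2}\ge1-T^{-1/3}$ for all $i$. Every false positive then satisfies
$$|\overline{y_iy_j}|\ge(1-2T^{-1/3})\tau-T^{-2/3}\ge u,\tag{11}$$
because $\liminf\tau/u>1$ by Lemma 2.

Fix a row $i$. Call distinct $j,l$ with $\rho_{ij}=\rho_{il}=0$ *linked* if $|E(y_{it}^2y_{jt}y_{lt})|>\eta$. For given $j$, let $\mathbf a$ have entries $a_l=E(y_{it}^2y_{jt}y_{lt})$, $l=1,\dots,N$. Since $\lambda_{\max}(\mathbf R)\le m_N$,
$$\mathbf a'\mathbf a=E\Big(y_{it}^2y_{jt}\sum_la_ly_{lt}\Big)\le\|y_{it}^2y_{jt}\|_2\sqrt{m_N\,\mathbf a'\mathbf a}.$$
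So $\mathbf a'\mathbf a\le Cm_N$, and each $j$ has at most $d=\lceil Cm_N/\eta^2\rceil$ links. By greedy selection, any $k(d+1)$ false positives in row $i$ contain a set $J$ of $k$ mutually unlinked indices.

For any fixed unlinked set $J$ of size $k$ and any signs $\epsilon_j$, let $\xi_t=k^{-1}\sum_{j\in J}\epsilon_jy_{it}y_{jt}$. This variable has mean zero, bounded moments of every order, and variance at most $\kappa_{\max}/k+\eta=v/k$. If (11) holds for all $j\in J$, then $\bar\xi\ge u$ for some choice of signs. Apply Lemma 3 with $B=k+2$, and sum over rows, sets and signs:
$$\Pr\big(D\ge k(d+1)\big)\le O(1/N)+N(2N)^k\big[N^{-k\gamma/v+o(1)}+O(T^{-k-2})\big]=O(1/N).$$
As $D\le N$, we obtain $ED\le k(d+1)+O(1)=O(m_N)$. ■

## Supplementary Appendix A: Technical lemmas

### A.1 Statement of the lemmas

**Lemma 1** *Under Assumptions 2 and 3, for each $\theta\in(0,1)$, all $i\ne j$ and all $u\ge0$,*
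$$\Pr(|e_{ij}|>u)\le C_\theta\exp\Big(-\frac{\theta u^2}{2Ee_{ij}^2}\Big)+2KT^{-3/2}.$$
*In particular, $\Pr(|e_{ij}|>u)\le C\exp(-Tu^2/C_0)+CT^{-3/2}$ for some constant $C_0$.*

**Lemma 2** *For each $\theta\in(0,1)$,*
$$2\theta\ln f(N)-C_\theta\le c_p^2(N)\le2\ln[f(N)/p].$$
*Under Assumptions 2–3 and (1), if $r\in\{1,2\}$ and $\delta>r\kappa_{\max}$, then $N^r\alpha_N\ln N\to0$.*

**Lemma 3** *(used only for Theorem 4) Let $\xi_1,\dots,\xi_T$ be IID with mean zero, $E\xi_t^2\le\sigma^2$ and $E|\xi_t|^r\le C_r$ for every $r\ge1$, where $\sigma^2>0$ and the $C_r$ are fixed. For every $B>0$, uniformly over such laws and over $T^{-1/2}\le u\le T^{-1/3}$,*
$$\Pr(\bar\xi\ge u)\le\exp\Big(-[1-o(1)]\frac{Tu^2}{2\sigma^2}\Big)+O(T^{-B}).$$

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** A polynomial times $\phi(a)$ is $O(\exp(-\theta a^2/2))$. So Assumption 3 gives
$$\Pr(|z_{ij}|>a)\le C_\theta\exp(-\theta a^2/2)+2KT^{-3/2},\qquad a\ge0.$$
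Since $e_{ij}=Ee_{ij}+\sqrt{Var(e_{ij})}\,z_{ij}$, the Cauchy–Schwarz inequality gives $e_{ij}^2\le(1+z_{ij}^2)Ee_{ij}^2$. If $u^2\ge Ee_{ij}^2$, take $a^2=u^2/Ee_{ij}^2-1$. Otherwise the claim is trivial once $C_\theta\ge2$. The last assertion follows from Proposition 1(i). ■

**Proof of Lemma 2.** With $c=c_p(N)>0$, the standard normal tail bounds give
$$\phi(c+1)\le1-\Phi(c)=\frac p{2f(N)}\le\tfrac12\exp(-c^2/2).$$
Take logarithms and use $(c+1)^2\le c^2/\theta+1/(1-\theta)$ to obtain the first claim.

For the second, choose $v>\kappa_{\max}$, $\gamma<\delta$ and $\theta\in(0,1)$ with $\theta^2\gamma/v>r$. By Lemma 1 and Proposition 1(ii),
$$\alpha_N\le C\exp\Big(-\frac{\theta c^2}{2v}\Big)+CT^{-3/2}\le CN^{-\theta^2\gamma/v}+CN^{-3}.\qquad■$$

**Proof of Lemma 3.** Let $\xi_t'=\xi_tI(|\xi_t|\le T^{1/4})$ and take $r$ large. The probability that some $\xi_t'\ne\xi_t$ is at most $C_rT^{1-r/4}=O(T^{-B})$. Also $|E\xi_t'|\le C_rT^{-(r-1)/4}=o(u)$.

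Bernstein's inequality states that IID centred variables with $|\zeta_t|\le M$ and variance at most $\sigma^2$ satisfy
$$\Pr(\bar\zeta\ge w)\le\exp\Big(-\frac{Tw^2}{2\sigma^2+2Mw/3}\Big),\qquad w>0.$$
Apply it with $\zeta_t=\xi_t'-E\xi_t'$, $M=2T^{1/4}$ and $w=u-E\xi_t'$, noting that $Mw=O(T^{-1/12})$. ■
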